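\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Merge}{\mathcal{M}}
\newcommand{\Twist}{\mathcal{T}}

\title{Expectation values of Wilson loops on compact Lie groups\\ from a single translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Diez and Miaskiwskyi that relates the expectation of a product of Wilson loops to the mergers and twistings of these loops, for any compact Lie group, irreducible representation and probability density. The proof translates the integration variable once and reads off a second Taylor coefficient. The Casimir, merging and twisting terms all come from this one coefficient, so that no separate calculation of gradients or Laplacians of loops is needed. The same translation gives the eigenvalue equation for moments on compact connected Lie groups.
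\end{abstract}

\tableofcontents

\section{Introduction}

Many questions in random matrix theory and lattice gauge theory come down to integrals of the form
\begin{equation}\label{eq:intro}
  \int_G W_1(g)\dotsm W_q(g)\,\nu(g)\dif g .
\end{equation}
Here $G$ is a compact Lie group, $\nu$ is a probability density, and each $W_r$ is a Wilson loop, that is, the trace of a word in $g$, $g^{-1}$ and constants, taken in an irreducible representation. For the Haar measure on a classical group, these integrals are evaluated by the Weingarten calculus \cite{Weingarten,CollinsSniady}. For Brownian motion on such groups, formulas are due to L\'evy \cite{Levy} and Dahlqvist \cite{Dahlqvist}. For other densities, one relies on linear relations among the integrals, known as loop equations.

Loop equations were introduced in physics \cite{Eguchi,Foerster,MakeenkoMigdal}. For the Wilson action, Chatterjee \cite{Chatterjee} proved them for $\mathrm{SO}(N)$ and Jafarov \cite{Jafarov} for $\mathrm{SU}(N)$, both by Stein's method. Simpler derivations for $\mathrm{SO}(N)$, $\mathrm{U}(N)$ and $\mathrm{SU}(N)$ were found by Shen, Smith and Zhu \cite{SSZ}, using It\^o's formula, and by Abdelghani and Nissim \cite{AN}, using Riemannian integration by parts. Related identities for the unitary group were obtained by Le Jan \cite{LeJan} and Lemoine \cite{Lemoine}.

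Diez and Miaskiwskyi \cite[Theorem~3.6]{DM} established a loop equation for \eqref{eq:intro} in full generality, in terms of two operations called merging and twisting. Their proof has three parts. The first is an integration by parts identity for a product of $q$ functions on the Riemannian manifold $G$. The second computes $\langle \mathrm{d}W,\mathrm{d}W'\rangle$ in matrix entries and leads to merging. The third computes $\Delta W$, using that matrix entries are eigenfunctions of the Laplacian, and leads to twisting. The arguments in \cite{SSZ,AN,LeJan} likewise treat single loops and pairs of loops in separate calculations.

Our purpose is to prove this result, restated as Theorem~\ref{thm:main}, without any of the three parts. Replacing $g$ by $gh$ inserts $h^{\pm1}$ next to every letter $g^{\pm1}$ of the integrand, and the integral is a multilinear function of the inserted matrices. We take $h=\exp(t\xi)$ and compare coefficients of $t^2$. Such a coefficient involves either one letter or two. One letter gives the Casimir eigenvalue. Two letters give a twisting if they lie in the same loop and a merger if they do not. This is the whole proof. In Section~\ref{sec:moments}, the same substitution yields the moment equation \cite[Theorem~4.2]{DM} for connected $G$. No result of \cite{DM} is used.

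The theorems belong to \cite{DM}, and our ingredients are classical. Translation invariance is the integrated form of integration by parts, and expanding a translation to first order is the usual derivation of loop equations in physics; see \cite[Section~2.3]{KZ} for a recent account. Small random rotations also underlie \cite{Chatterjee}. The action of the Casimir element on pairs of tensor factors is central to \cite{Levy,Dahlqvist} and to \cite[Section~4]{DM}, where the loop and moment equations are noted to be equivalent. What we contribute is the shorter route: translate before expanding anything, and ignore the grouping of letters into loops until the last line.

The mechanism can be seen for $W(g)=\tr(b\,g\,c\,g^{-1})$ on a matrix group. Substituting $ge^{tX}$ for $g$ replaces $c$ by
\begin{equation}
  e^{tX}c\,e^{-tX}=c+t(Xc-cX)+\tfrac{t^2}{2}\bigl(X^2c+cX^2-2XcX\bigr)+O(t^3).
\end{equation}
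Sum the coefficient of $t^2/2$ over an orthonormal basis of the Lie algebra. Each of the terms $X^2c$ and $cX^2$ gives $c$ times the Casimir eigenvalue, and $-2XcX$ gives the twisting of $W$. Under the integral, the same substitution can be moved to the density, where it produces $\Delta\nu$.

\section{Setting}

\subsection{Differentiation on Lie Groups}

Throughout, $G$ is a compact Lie group, not necessarily connected, and $\mathrm{d}g$ is its normalized Haar measure. Fix an $\Ad$-invariant inner product on the Lie algebra $\mathfrak g$ and an orthonormal basis $\{\xi^a\}$. For a function $f$ of class $C^2$, put
\begin{equation}\label{eq:laplace}
  \Delta f(g)=\sum_a \frac{\mathrm{d}^2}{\mathrm{d}t^2}\Big|_{t=0} f\bigl(g\exp(t\xi^a)\bigr).
\end{equation}
This is the Laplacian $\sum_a\xi^a\xi^a$ of \cite{DM}. If $\nu$ is only integrable, $\Delta\nu$ is understood as a distribution, so that $\int_G F\,\Delta\nu\dif g$ stands for $\int_G(\Delta F)\,\nu\dif g$ for smooth $F$.

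Representations are continuous and finite-dimensional, over $\mathbb R$ or $\mathbb C$. For a representation $\rho$ on $V$, write $X_a=\rho(\xi^a)$ for the generators and $\rho(C)=\sum_aX_a^2$ for the Casimir operator. We recall the textbook reason why it is scalar in the irreducible case.

\begin{lemma}\label{lem:casimir}
If $\rho$ is irreducible, then $\rho(C)=\lambda\,\id$ for a real number $\lambda\le0$ that depends only on the isomorphism class of $\rho$. If moreover $G$ is connected, then $\lambda=0$ exactly when $\rho$ is trivial.
\end{lemma}

\begin{proof}
For an invariant inner product on $V$, the $X_a$ are skew-adjoint. Thus $\rho(C)=-\sum_aX_a^*X_a$ is self-adjoint and has an eigenvalue $\lambda\le0$. It commutes with each $\rho(g)$, because $\Ad_g$ changes the basis $\{\xi^a\}$ by an orthogonal matrix. The $\lambda$-eigenspace is therefore invariant and equals $V$. Isomorphic representations have conjugate Casimir operators. Finally, $\lambda=0$ if and only if all $X_a$ vanish, which for connected $G$ means that $\rho$ is trivial.
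\end{proof}

\subsection{Brownian motion on Lie Groups}

Brownian motion enters only in two corollaries. Started at the identity $e$, it has at time $t>0$ a probability density $p_t$, smooth in $(t,g)$, such that $\partial_tp_t=\frac12\Delta p_t$ and $p_t\dif g\to\delta_e$ weakly as $t\to0$; see \cite{Liao}.

\subsection{Wilson Loops}

A \emph{Wilson loop} in the representation $\rho$ is a function given by a word
\begin{equation}
  W(g)=\tr\bigl(c_1\rho(g)^{\sigma_1}\dotsm c_m\rho(g)^{\sigma_m}\bigr),
  \qquad c_j\in\End(V),\quad \sigma_j\in\{\pm1\}.
\end{equation}
This includes both the single-argument loops of \cite{DM}, where $c_j\in\rho(G)$, and the generalized loops defined there. We call the factors $\rho(g)^{\sigma_j}$ the \emph{letters} of $W$. To \emph{insert} $A\in\End(V)$ at a letter means to make the replacement
\begin{equation}\label{eq:insert}
  \rho(g)\ \longmapsto\ \rho(g)A
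  \qquad\text{or}\qquad
  \rho(g)^{-1}\ \longmapsto\ A\rho(g)^{-1}
\end{equation}
in that letter alone. We write $W[j{:}A]$ for the result of inserting $A$ at the $j$-th letter, and $W[j{:}A,\,k{:}B]$ for insertions at two distinct letters.

\section{Translation and expectation of Wilson loops}

Let $W_1,\dots,W_q$ be Wilson loops in the representation $\rho$, with $n_1,\dots,n_q$ letters, and let $\nu$ be an integrable function on $G$. Put $F=W_1\dotsm W_q$ and $n=n_1+\dots+n_q$. Number all letters of $F$ from $1$ to $n$, and let $\sigma_x$ be the exponent of the letter $x$. Then
\begin{equation}
  E(A_1,\dots,A_n)=\int_G F[1{:}A_1,\dots,n{:}A_n]\;\nu\dif g
\end{equation}
is a multilinear form on $\End(V)$. Everything follows from one exact identity.

\begin{lemma}\label{lem:shift}
For every $h\in G$,
\begin{equation}\label{eq:shift}
  E\bigl(\rho(h)^{\sigma_1},\dots,\rho(h)^{\sigma_n}\bigr)
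  =\int_G F(gh)\,\nu(g)\dif g
  =\int_G F(g)\,\nu(gh^{-1})\dif g .
\end{equation}
\end{lemma}

\begin{proof}
The first equality holds because $\rho(gh)=\rho(g)\rho(h)$ and $\rho(gh)^{-1}=\rho(h)^{-1}\rho(g)^{-1}$ are the insertions \eqref{eq:insert}. The second is the invariance of the Haar measure.
\end{proof}

\subsection{Merging and twisting}

Both operations insert the same generator at two letters and multiply by the two exponents.

\begin{definition}\label{def:MT}
Let $W$ and $W'$ be Wilson loops with exponents $\sigma_j$ and $\sigma'_k$. The \emph{total merger} of $W$ and $W'$ and the \emph{total twisting} of $W$ are
\begin{align}
  \Merge(W,W')&=\sum_{j,k}\sum_a\sigma_j\sigma'_k\;W[j{:}X_a]\;W'[k{:}X_a],\\
  \Twist(W)&=\sum_{j\ne k}\sum_a\sigma_j\sigma_k\;W[j{:}X_a,\,k{:}X_a].
\end{align}
Both sums run over ordered pairs $(j,k)$.
\end{definition}

These are Definitions~3.2 and~3.5 of \cite{DM}, which list the four choices of exponents one by one. In each case listed there, the generator stands to the right of $g$ and to the left of $g^{-1}$, and the sign is the product of the exponents. For instance, omitting $\rho$, the exponents $(+,-)$ give the terms
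\[
  -\sum_a\tr(b\,gX_a)\tr(c\,X_ag^{-1})
  \qquad\text{and}\qquad
  -\sum_a\tr(b\,gX_a\,c\,X_ag^{-1}).
\]

\subsection{Synthesis}

\begin{theorem}[{\cite[Theorem~3.6]{DM}}]\label{thm:main}
Let $G$ be a compact Lie group, $\rho$ an irreducible representation with Casimir eigenvalue $\lambda$, and $\nu$ an integrable function on $G$, such as a probability density. For Wilson loops $W_1,\dots,W_q$ in $\rho$ with $n_1,\dots,n_q$ letters,
\begin{equation}\label{eq:main}
\begin{split}
  \lambda\sum_{r=1}^q n_r\int_G W_1\dotsm W_q\,\nu\dif g
  ={}&-2\sum_{r<s}\int_G\Merge(W_r,W_s)\prod_{u\ne r,s}W_u\;\nu\dif g\\
     &-\sum_{r=1}^q\int_G\Twist(W_r)\prod_{u\ne r}W_u\;\nu\dif g
      +\int_G W_1\dotsm W_q\,\Delta\nu\dif g .
\end{split}
\end{equation}
Here $\Delta\nu$ is the classical Laplacian if $\nu$ is of class $C^2$, and the distributional one otherwise.
\end{theorem}

\begin{proof}
Put $h=\exp(t\xi^a)$ in \eqref{eq:shift}, take the second derivative at $t=0$, and sum over $a$. By \eqref{eq:laplace}, the right-hand side gives $\int_GF\,\Delta\nu\dif g$. For this, use the last integral in \eqref{eq:shift} if $\nu$ is $C^2$, and the middle one otherwise. Differentiation under the integral is allowed because $G$ is compact.

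On the left-hand side, the $x$-th argument of the multilinear form $E$ is
\[
  \rho(h)^{\sigma_x}=\id+t\,\sigma_xX_a+\tfrac{t^2}{2}X_a^2+O(t^3).
\]
The factor $t^2$ comes either from one argument or from two different ones. Hence
\begin{equation}\label{eq:second}
  \int_GF\,\Delta\nu\dif g
  =\sum_x\sum_a\int_G F[x{:}X_a^2]\,\nu\dif g
  +\sum_{x\ne y}\sum_a\sigma_x\sigma_y\int_G F[x{:}X_a,\,y{:}X_a]\,\nu\dif g .
\end{equation}
As $\sum_aX_a^2=\lambda\,\id$, the first sum is $\lambda n\int_GF\,\nu\dif g$. In the second sum, by Definition~\ref{def:MT}, the ordered pairs $(x,y)$ with both letters in $W_r$ replace the factor $W_r$ by $\Twist(W_r)$. Those with one letter in $W_r$ and the other in $W_s$, where $r<s$, replace $W_rW_s$ by $2\Merge(W_r,W_s)$. This is \eqref{eq:main}.
\end{proof}

\begin{remark}
The only property of $\rho$ and $\{\xi^a\}$ used in the proof is $\sum_aX_a^2=\lambda\,\id$. So \eqref{eq:main} holds for any representation and any finite family in $\mathfrak g$ with this property, provided $\Delta$, $\Merge$ and $\Twist$ are formed with that family. An example is the single element $\operatorname{diag}(i,-i)$ in the defining representation of $\mathrm{SU}(2)$. The proof also covers loops in different irreducible representations $\rho_r$, as in \cite[Remark~3.10]{DM}: insert $\rho_r(\xi^a)$ at the letters of $W_r$, and replace $\lambda n$ by $\sum_r\lambda_rn_r$.
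\end{remark}

The three special cases considered in \cite{DM} now follow as they do there. Keep the hypotheses of Theorem~\ref{thm:main} and abbreviate
\[
  R=2\sum_{r<s}\Merge(W_r,W_s)\prod_{u\ne r,s}W_u+\sum_r\Twist(W_r)\prod_{u\ne r}W_u ,
\]
so that \eqref{eq:main} reads $\int_G(\lambda nF+R)\,\nu\dif g=\int_GF\,\Delta\nu\dif g$.

\begin{corollary}[Haar measure]\label{cor:haar}
We have $\lambda n\int_GF\dif g=-\int_GR\dif g$.
\end{corollary}

\begin{proof}
Take $\nu=1$.
\end{proof}

\begin{corollary}[Brownian motion]
For $t>0$,
\begin{equation}
  \int_GF\,p_t\dif g=e^{\lambda nt/2}F(e)+\frac12\int_0^te^{\lambda n(t-s)/2}\int_GR\,p_s\dif g\dif s .
\end{equation}
\end{corollary}

\begin{proof}
By the heat equation, $f(t)=\int_GF\,p_t\dif g$ satisfies $2f'=\lambda nf+\int_GR\,p_t\dif g$, and $f(t)\to F(e)$ as $t\to0$. Multiply by $e^{-\lambda nt/2}$ and integrate.
\end{proof}

The exponential in front of $F(e)$ is missing in the March 2022 version of \cite[Corollary~3.8]{DM}. The case $n=1$, where $R=0$, shows that it is needed.

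\begin{corollary}[Wilson action]
Let $\nu=Z^{-1}\exp\bigl(\beta\sum_pW_p\bigr)$, where $Z\neq0$ and $\beta$ are constants and the $W_p$ are finitely many one-letter loops in $\rho$. Then
\begin{equation}
  \int_G(\lambda nF+R)\,\nu\dif g
  =\int_GF\Bigl(\beta\lambda\sum_pW_p+\beta^2\sum_{p,p'}\Merge(W_p,W_{p'})\Bigr)\nu\dif g .
\end{equation}
\end{corollary}

\begin{proof}
If $W_p$ has exponent $\sigma$, then the first two derivatives of $W_p(g\exp(t\xi^a))$ at $t=0$ are $\sigma W_p[1{:}X_a]$ and $W_p[1{:}X_a^2]$. By the chain rule, $\Delta\nu$ is $\nu$ times the bracket on the right.
\end{proof}

\section{Polynomials of matrix coefficients}\label{sec:moments}

Now let $\rho$ be any representation on $V$, and set $T(\nu)=\int_G\rho(g)\,\nu(g)\dif g$. When $\rho$ is a tensor product of copies of a representation and its dual, the entries of $T(\nu)$ are the moments of $\nu$. For an irreducible representation $\tau$, let $c_\tau$ be its Casimir eigenvalue and let $V_{[\tau]}$ be the sum of all subrepresentations of $V$ isomorphic to $\tau$. Since $G$ is compact, $V$ is the direct sum of these isotypic components.

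\begin{theorem}[{\cite[Theorem~4.2]{DM}}]
Let $G$ be a compact connected Lie group, $\rho$ a real or complex representation, and $\nu$ a probability density. Then $T(\nu)$ preserves every isotypic component, and
\begin{equation}
  c_\tau\,T(\nu)|_{V_{[\tau]}}=T(\Delta\nu)|_{V_{[\tau]}} .
\end{equation}
The number $c_\tau\le0$ depends only on the class of $\tau$ and vanishes exactly when $\tau$ is trivial.
\end{theorem}

\begin{proof}
Every $\rho(g)$ preserves $V_{[\tau]}$, so $T(\nu)$ does too. In place of \eqref{eq:shift} we have
\[
  T(\nu)\rho(h)=\int_G\rho(gh)\,\nu(g)\dif g=\int_G\rho(g)\,\nu(gh^{-1})\dif g .
\]
Taking second derivatives along $h=\exp(t\xi^a)$ and summing over $a$, as before, gives
\begin{equation}\label{eq:moments}
  T(\nu)\rho(C)=T(\Delta\nu).
\end{equation}
By Lemma~\ref{lem:casimir}, $\rho(C)$ acts on $V_{[\tau]}$ by the scalar $c_\tau$, which has the stated properties.
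\end{proof}

Thanks to Lemma~\ref{lem:casimir}, this argument needs neither highest weights nor the description of complexified real representations, both of which enter the proof in \cite{DM}.

\begin{corollary}[Haar measure and Brownian motion]
For compact connected $G$, the operator $T(1)$ is the projection onto the invariants $V^G$ along the other isotypic components. Moreover, $T(p_t)=\exp\bigl(\frac t2\rho(C)\bigr)$, and this tends to $T(1)$ as $t\to\infty$.
\end{corollary}

\begin{proof}
The operator $T(1)$ is the identity on $V^G$. It vanishes on the other components, because there $c_\tau\neq0$ while $\Delta1=0$. By \eqref{eq:moments} and the heat equation, $\partial_tT(p_t)=\frac12T(p_t)\rho(C)$, with initial value $\id$. This gives the exponential, and the limit follows from the signs of the $c_\tau$.
\end{proof}

The Weingarten formula \cite[Theorem~4.6]{DM} writes the projection $T(1)$ in terms of a spanning set of invariants. That step is linear algebra, and we propose no change to it.

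\section{Examples}

We check the signs and the factors of $2$ for the defining representation of $\mathrm U(N)$, with the inner product $-\tr(XY)$. The $X_a$ form a complex basis of the $N\times N$ matrices, so $A=-\sum_a\tr(AX_a)X_a$ for every $A$. In entries, this says $\sum_a(X_a)_{ij}(X_a)_{kl}=-\delta_{il}\delta_{jk}$. Therefore
\begin{equation}
  \sum_a\tr(AX_a)\tr(BX_a)=-\tr(AB),\qquad
  \sum_aX_aAX_a=-\tr(A)\,\id,\qquad \lambda=-N .
\end{equation}
The merger of $\tr(bg)$ and $\tr(cg^{-1})$ is thus $\tr(bc)$, and the twisting of $\tr(bgcg^{-1})$ is $2\tr(b)\tr(c)$. In both cases $n=2$, and Corollary~\ref{cor:haar} returns the Schur orthogonality relations
\begin{equation}
  \int_{\mathrm U(N)}\tr(bg)\tr(cg^{-1})\dif g=\frac{\tr(bc)}{N},\qquad
  \int_{\mathrm U(N)}\tr(bgcg^{-1})\dif g=\frac{\tr(b)\tr(c)}{N}.
\end{equation}

\begin{thebibliography}{99}

\bibitem{AN} O. Abdelghani and R. Nissim, \emph{Geometric derivation of the finite $N$ master loop equation}, arXiv:2309.07399 (2023).

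\bibitem{Chatterjee} S. Chatterjee, \emph{Rigorous solution of strongly coupled $SO(N)$ lattice gauge theory in the large $N$ limit}, Comm. Math. Phys. 366 (2019), 203--268.

\bibitem{CollinsSniady} B. Collins and P. \'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. 264 (2006), 773--795.

\bibitem{Dahlqvist} A. Dahlqvist, \emph{Integration formulas for Brownian motion on classical compact Lie groups}, Ann. Inst. Henri Poincar\'e Probab. Stat. 53 (2017), 1971--1990.

\bibitem{DM} T. Diez and L. Miaskiwskyi, \emph{Expectation values of polynomials and moments on general compact Lie groups}, arXiv:2203.11607 (March 2022).

\bibitem{Eguchi} T. Eguchi, \emph{Strings in $U(N)$ lattice gauge theory}, Phys. Lett. B 87 (1979), 91--96.

\bibitem{Foerster} D. F\"orster, \emph{Yang--Mills theory -- a string theory in disguise}, Phys. Lett. B 87 (1979), 87--90.

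\bibitem{Jafarov} J. Jafarov, \emph{Wilson loop expectations in $SU(N)$ lattice gauge theory}, arXiv:1610.03821 (2016).

\bibitem{KZ} V. Kazakov and Z. Zheng, \emph{Bootstrap for finite $N$ lattice Yang--Mills theory}, arXiv:2404.16925 (2024).

\bibitem{LeJan} Y. Le Jan, \emph{Connections and loops intertwinning}, arXiv:2209.01218 (2022).

\bibitem{Lemoine} T. Lemoine, \emph{Universal dualities for Wilson loops in lattice Yang--Mills}, arXiv:2604.16252 (2026).

\bibitem{Levy} T. L\'evy, \emph{Schur--Weyl duality and the heat kernel measure on the unitary group}, Adv. Math. 218 (2008), 537--575.

\bibitem{Liao} M. Liao, \emph{L\'evy Processes in Lie Groups}, Cambridge University Press, 2004.

\bibitem{MakeenkoMigdal} Yu. M. Makeenko and A. A. Migdal, \emph{Exact equation for the loop average in multicolor QCD}, Phys. Lett. B 88 (1979), 135--137.

\bibitem{SSZ} H. Shen, S. A. Smith and R. Zhu, \emph{A new derivation of the finite $N$ master loop equation for lattice Yang--Mills}, arXiv:2202.00880 (2022).

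\bibitem{Weingarten} D. Weingarten, \emph{Asymptotic behavior of group integrals in the limit of infinite rank}, J. Math. Phys. 19 (1978), 999--1001.

\end{thebibliography}

\end{document}
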